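\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cv}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\ui}{\mathrm{i}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Random-wave eigenstates and the exact crossover to Page entanglement
in the random matrix transition ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random matrix transition ensemble couples $L$ independent Haar unitaries of
dimension $N$ by a diagonal matrix of independent random phases. We determine the
limiting entanglement spectrum of every one of its eigenstates, for every
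bipartition of the subsystems. The results hold for fixed $L$ and $N\to\infty$, for
any distribution of the phases, whenever the scaling parameter $\Gamma$ of the
spectral form factor is at least an arbitrarily small power of $N$. We prove that all
integer moments of the reduced density matrix agree with those of a Gaussian random
wave with a Breit--Wigner envelope. The approach to maximal entanglement is governed
by a second parameter, $g=\Gamma^2/N_A$, where $N_A$ is the dimension of the smaller
part. For $g\to0$ the entropy is $\ln\Gamma^2-1+\gamma_{\rm E}$, with Euler's
constant $\gamma_{\rm E}$. For $g\to\infty$ it takes the Page value. For finite $g$
the spectrum follows one of three explicit families of laws. In particular, for two
subsystems the purity is asymptotic to $[2+4(1-\ue^{-g})/g^2]/N$. The proof rests on a
bound for arbitrary polynomial observables of individual eigenstates.
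\end{abstract}

\maketitle

\section{Introduction}

Chaotic quantum systems are expected to have the spectra of random matrices
\cite{BGS} and eigenstates that resemble Gaussian random waves \cite{Berry}. For a
composite system the second expectation implies nearly maximal entanglement
\cite{Page}. Without interaction, however, the eigenstates are products. The standard
model for the passage between these extremes is the random matrix transition ensemble
(RMTE) \cite{Sri}, in which chaotic subsystems of dimension $N$ are coupled by random
phases.

Eigenstate entanglement in the RMTE has been computed perturbatively for small values
of a transition parameter $\Lambda$ \cite{Lak,Tom,Her}. Beyond that regime,
Refs.~\cite{Lak,Tom} propose an interpolation in which the entropy approaches its
random-state value exponentially in $\sqrt\Lambda/\ln N$. It describes numerical data
well at accessible sizes. Fritzsch and Kieler \cite{FK} extended the ensemble to $L$
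subsystems and obtained its spectral form factor for arbitrary coupling, at fixed time
and $N\to\infty$. They extrapolated the result to later times, where it depends on a
single parameter $\Gamma\approx2\pi\sqrt\Lambda$. Their expansion does not reach the
Heisenberg time of the subsystems, and they left open whether a large-$N$ analysis can
also describe eigenstate entanglement. Eigenstates are harder still, since resolving
one of them takes the Heisenberg time of the full system.

Here we solve the eigenstate problem for fixed $L$ and all $\Gamma\ge N^\delta$, with
$\delta>0$ arbitrary. We show that every eigenstate has the entanglement of a Gaussian
superposition of uncoupled eigenstates with Breit--Wigner weights, and we compute that
entanglement exactly. The entropy grows only like $\ln\Lambda$, so the exponential
interpolation is not asymptotically exact. Saturation takes place in a separate
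crossover, when $\Gamma^2$ is comparable to the dimension of the smaller part. For two
subsystems this is where the interaction damps the uncoupled form factor on the
Heisenberg time of the subsystems, and the entanglement spectrum then depends on their
level repulsion.

Gaussian superpositions with a smooth envelope are a familiar ansatz for eigenstates
of interacting systems \cite{Deutsch} and for their entanglement \cite{LG,MS}. For
model states with prescribed sparse random coefficients, Page entanglement is known to
set in once the number of components exceeds the square root of the total dimension
\cite{DK,Sparse}. Our threshold for a balanced cut agrees with this. In those works
the statistics of the state is assumed, whereas here it is derived from the dynamics.
The closest rigorous results we know concern linear or quadratic functions of an
eigenvector. They include Gaussian components with a Lorentzian profile for deformed
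Wigner matrices \cite{Benigni}, eigenstate thermalization for Wigner matrices
\cite{CES}, and quantum unique ergodicity for weakly disordered Anderson models
\cite{YY}. Entanglement requires polynomials of every degree in all components at
once, while the interaction supplies only one random variable per basis state.

Our main tool, Proposition~\ref{prop:poly}, bounds any such polynomial in terms of the
uncoupled system. We reveal the phases one at a time and construct a functional that
is almost a supermartingale. The process is a discrete relative of the characteristic
flow of random matrix theory \cite{vSW}, and its elementary step is a rank-one map of
the kind studied in Ref.~\cite{Neretin}. The auxiliary resolvent estimate tracks
fourth moments of rows and kernels of squared entries. Such observables also appear in
the flow for diagonal disorder of Yang and Yin \cite{YY}, who credit them to an OpenAI
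preprint and to Black, Drogin, and Hern\'andez.

Section~\ref{sec:model} fixes the model and Sec.~\ref{sec:results} states the results.
We introduce the process in Sec.~\ref{sec:flow} and prove the polynomial bound in
Sec.~\ref{sec:poly}. The two theorems are proved in Secs.~\ref{sec:wave}
and~\ref{sec:spectrum}, and Sec.~\ref{sec:concl} concludes. Two appendices contain the
resolvent estimates.

\section{Random Matrix Transition Ensemble}
\label{sec:model}

Fix $L\ge2$. The Hilbert space $(\mathbb C^N)^{\otimes L}$ has dimension $M=N^L$ and
product basis $e_x$. The Floquet operator is
\begin{equation}
\U=\U_{\rm c}\,\U_0,\qquad \U_0=\U_1\otimes\cdots\otimes\U_L,\qquad
\U_{\rm c}=\operatorname{diag}(\omega_x).
\end{equation}
The $\U_l$ are independent CUE($N$) matrices. The phase factors
$\omega_x=\ue^{\ui\epsilon\xi_x}$ are i.i.d.\ and independent of $\U_0$. Their law is
arbitrary and may depend on $N$. After removing a global phase we have
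$\chi=\E\,\omega_x\ge0$. We define $\Gamma$, and make our standing assumption, by
\begin{equation}
\Gamma^2=M(1-\chi^2),\qquad \Gamma\ge N^\delta\quad\text{for some fixed }\delta>0 .
\label{eq:Gamma}
\end{equation}
Thus $\Gamma^2=4\pi^2\Lambda$ with the transition parameter of Ref.~\cite{FK}. For
small $\epsilon$, $\Gamma$ agrees with the scaling parameter used there.

A \emph{cut} divides the subsystems into nonempty sets $A$ and $B$ of dimensions
$N_A=N^{|A|}\le N_B=N^{|B|}$. Put
\begin{equation}
g=\Gamma^2/N_A,\qquad d=\min\{N_A,\Gamma^2\}.
\end{equation}
We regard a vector $\psi$ as an $N_A\times N_B$ matrix $\Psi$ and set
$\rho=\Psi\Psi^*$. For a unit vector the eigenvalues $\lambda_i$ of $\rho$ are the
Schmidt eigenvalues, and $S=-\sum_i\lambda_i\ln\lambda_i$ is the entanglement entropy.

The eigenphases of $\U_0$ have the form $\vartheta^A_i+\vartheta^B_j$. In the
corresponding product eigenbasis, the \emph{random wave} at quasienergy $E$ has
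independent centered complex Gaussian entries $\Psi_{ij}$ with variances
\begin{equation}
p_{ij}=\frac1M P_\chi(\vartheta^A_i+\vartheta^B_j-E),\qquad
P_\chi(\theta)=\frac{1-\chi^2}{|1-\chi\ue^{\ui\theta}|^2}
=\sum_{t\in\mathbb Z}\chi^{|t|}\ue^{\ui t\theta}.
\end{equation}
Let $I_k(E)$ be its mean value of $\tr\rho^k$ at fixed $\U_0$. Wick's rule gives, with
$i_{k+1}=i_1$,
\begin{equation}
I_k(E)=\sum_{\sigma\in S_k}\sum_{\mathbf i,\mathbf j}\prod_{l=1}^k
\delta_{i_{\sigma(l)},i_{l+1}}\,\delta_{j_{\sigma(l)},j_l}\,p_{i_lj_l}.
\label{eq:wick}
\end{equation}
Since $1-\chi\ge\Gamma^2/2M$, changing $\chi$ and $E$ by $O(\Gamma/M)$ changes each
$p_{ij}$, and hence $I_k$, by a factor $1+O(1/\Gamma)$. We call this the
\emph{stability} of $I_k$.

An event holds with overwhelming probability (w.o.p.) if it fails with probability
$O(N^{-D})$ for every $D$. We write $X\prec Y$ or $X=O_\prec(Y)$ if
$|X|\le N^\varepsilon Y$ w.o.p.\ for every $\varepsilon>0$, uniformly in all indices.
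Constants $C$ depend only on fixed parameters. For matrices, $\|\cdot\|$,
$\|\cdot\|_2$ and $\|\cdot\|_4$ are the operator, Hilbert--Schmidt and Schatten-4
norms.

\section{Entanglement Transition}
\label{sec:results}

\begin{theorem}
\label{thm:wave}
Assume Eq.~\eqref{eq:Gamma} and fix $L$, a cut, and an integer $k\ge2$. Then
\begin{equation}
\max_{\psi}\ d^{k-1}\bigl|\tr\rho^k-I_k(\varphi)\bigr|\prec\Gamma^{-1},
\end{equation}
where the maximum runs over all unit eigenvectors, $\U\psi=\ue^{\ui\varphi}\psi$.
\end{theorem}

The factor $d^{k-1}$ is the natural normalization, since $I_k$ turns out to be of
order $d^{1-k}$. To describe the limits, let $H=(\sim_A,\sim_B)$ be a pair of
partitions of $\{1,\dots,k\}$. View it as a bipartite graph whose vertices are the
classes and whose $l$-th edge joins the two classes of $l$. Let $c_H$ count the
$\sigma\in S_k$ with $\sigma(l)\sim_A l+1\pmod k$ and $\sigma(l)\sim_B l$ for all $l$.
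Attach real variables $\alpha$ to the $A$-vertices and $\beta$ to the $B$-vertices,
fix one of them at $0$, and integrate over the others:
\begin{equation}
m_k(g)=\sum_{H:\,c_H>0}c_H\int\varrho(\boldsymbol\alpha)\varrho(\boldsymbol\beta)
\prod_{\text{edges }(a,b)}\ell_g(\alpha_a-\beta_b),\qquad
\ell_g(u)=\frac{4g}{g^2+16\pi^2u^2}.
\label{eq:mk}
\end{equation}
There are three cases.
\begin{itemize}
\item For $L=2$, $\varrho(\boldsymbol\alpha)=
\det[\sin\pi(\alpha_a-\alpha_{a'})/\pi(\alpha_a-\alpha_{a'})]$.
\item For $|A|=|B|\ge2$, $\varrho=1$.
\item For $|A|<|B|$, $\varrho=1$ and only graphs with a single $A$-vertex are kept.
\end{itemize}

\begin{theorem}
\label{thm:transition}
Assume Eq.~\eqref{eq:Gamma} and fix $L$ and a cut. The following hold in probability
as $N\to\infty$, uniformly over all unit eigenvectors of $\U$. Measures converge weakly
and with all moments.

(a) If $g\to0$, then $\sum_i\lambda_i\delta_{\Gamma^2\lambda_i}$ converges to the law
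of $4X\cos^2\theta$, where $X>0$ has density $x\ue^{-x}$ and $\theta$ is an independent
uniform angle. Moreover
\begin{equation}
S=\ln\Gamma^2-1+\gamma_{\rm E}+o(1).
\end{equation}

(b) If $g\to g_0\in(0,\infty)$, then $N_A^{-1}\sum_i\delta_{N_A\lambda_i}$ converges to
the unique probability measure $\mu_{g_0}$ on $[0,\infty)$ with moments $m_k(g_0)$, and
$S=\ln N_A-\int x\ln x\,\ud\mu_{g_0}+o(1)$. For $|A|<|B|$ and $s\ge0$,
\begin{equation}
\int\ue^{-sx}\,\ud\mu_g(x)=\exp\Bigl(-\frac{s}{\sqrt{1+4s/g}}\Bigr).
\label{eq:laplace}
\end{equation}

(c) If $g\to\infty$, then $N_A^{-1}\sum_i\delta_{N_A\lambda_i}$ converges to the
Marchenko--Pastur law on $[0,4]$ for $|A|=|B|$, and to $\delta_1$ otherwise. Moreover
$S=\ln N_A-N_A/(2N_B)+o(1)$.

(d) In all regimes, with the CUE form factor $K_N(t)=\min\{t,N\}$ and up to a factor
$1+O_\prec(N^{-1/2}+\Gamma^{-1})$,
\begin{equation}
\tr\rho^2=\frac1{N_A}+\frac1{N_B}+\frac2M\sum_{t\ge1}\chi^{2t}
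\Bigl(\frac{K_N(t)^{|A|}}{N_A}+\frac{K_N(t)^{|B|}}{N_B}\Bigr).
\label{eq:purity}
\end{equation}
\end{theorem}

At finite $g$, Eq.~\eqref{eq:purity} gives
\begin{equation}
N_A\tr\rho^2\ \longrightarrow\ 2+\frac{4(1-\ue^{-g})}{g^2},\qquad 2+\frac4g,\qquad
1+\frac4g
\end{equation}
in the three cases above. Hence the purity is asymptotically that of a Haar-random
state if and only if $g\to\infty$. The damping factor $\chi^{2t}$ in
Eq.~\eqref{eq:purity} is the weight of the uncoupled term in the form factor of
Ref.~\cite{FK}. For $L=2$ its value at the subsystem Heisenberg time $t=N$ tends to
$\ue^{-g}$.

\section{Switching on the Interaction}
\label{sec:flow}

In this section and the next, $\U_0$ is any fixed unitary matrix of size $M$. Fix $E$
and $0<\nu\le1/4$, and put $n_0=M^\nu$ and $z=(1-n_0/M)^{1/2}\ue^{-\ui E}$.

We reveal the phases in uniformly random order. Call the unrevealed sites $x$
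\emph{open}, and let $m$ be their number, so that $m$ runs from $M$ down to $0$. Let
$T$ be the diagonal matrix with $T_{xx}=z\chi$ on open sites and $T_{xx}=z\omega_x$
elsewhere. Define
\begin{equation}
G=(1-T\U_0)^{-1},\qquad R=\U_0G=(\U_0^*-T)^{-1},\qquad
u_x^+=Ge_x,\qquad u^-_x=R^*e_x .
\end{equation}
The matrix $W=1-TT^*$ has diagonal entries $w_x=n_0/M+v_x$. Here
$v_x=v:=|z|^2(1-\chi^2)$ on open sites and $v_x=0$ elsewhere. The weights $w_x$ and
their sum $n=n_m=n_0+vm$ never increase during the process.

The relations $G=1+TR$ and $R\U_0^*=1+RT$ give the Ward identities
\begin{gather}
\Sigma:=G+G^*-1=\sum_xw_xu_x^+u_x^{+*}=\sum_xw_xu_x^-u_x^{-*},
\label{eq:ward}\\
\sum_yw_y|R_{yx}|^2=\sum_yw_y|R_{xy}|^2=1+2\re(T_{xx}R_{xx}).
\label{eq:rows}
\end{gather}
By the last form of Eq.~\eqref{eq:ward}, $W^{1/2}RW^{1/2}-T^*$ is unitary. Therefore
\begin{equation}
\|W^{1/2}RW^{1/2}\|\le2 .
\label{eq:op}
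\end{equation}

In one step we choose an open site $y$ uniformly and add $\zeta=z(\omega_y-\chi)$ to
$T_{yy}$. We have $\E\zeta=0$, $\E|\zeta|^2=v$ and $|\zeta|\le2$. The resulting changes
are
\begin{equation}
\Delta R_{xx'}=\tau R_{xy}R_{yx'},\qquad \Delta G=\tau u_y^+u_y^{-*},\qquad
\tau=\frac{\zeta}{1-\zeta R_{yy}} .
\label{eq:update}
\end{equation}
If $|R_{yy}|\le1/4$, then $|\tau|\le2|\zeta|$ and $\tau-\zeta=\zeta\tau R_{yy}$. Given
the past and $y$, it follows that
\begin{equation}
|\E\tau|\le2v|R_{yy}|,\qquad \E|\tau|^j\le C_jv\quad(j\ge2).
\label{eq:tau}
\end{equation}
Averaging $vf(y)$ over $y$ gives $m^{-1}\sum_yv_yf(y)$. We shall use $v_y\le w_y$ and
$v\le n/m$ without comment.

Finally, consider the four kernels
\begin{equation}
Q^{(1)}_{xy}=|R_{xy}|^2-\frac1n,\quad Q^{(2)}_{xy}=R_{xy}^2,\quad
Q^{(3)}_{xy}=R_{xy}R_{yx},\quad Q^{(4)}_{xy}=R_{xy}\overline{R_{yx}},
\end{equation}
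and let $q=\max_i\|W^{1/2}Q^{(i)}W^{1/2}\|_4$. Small $q$ expresses mixing and the
absence of time-reversal symmetry. Appendix~\ref{app:flow} shows that this property
persists, together with flatness of $R$.

\begin{proposition}
\label{prop:flat}
Fix $c>0$ and $\nu$, and let $\varepsilon>0$ be sufficiently small. Suppose that
\begin{equation}
n\max_{x,y}|R_{xy}|^2\le M^\varepsilon\quad\text{and}\quad q\le M^{-c}
\qquad\text{at }m=M.
\label{eq:H}
\end{equation}
Then w.o.p., for all $m$,
\begin{equation}
n\max_{x,y}|R_{xy}|^2\le\kappa:=M^{8\varepsilon}\quad\text{and}\quad
q\le q_0:=M^{-\min\{c/2,\,\nu/20\}}.
\label{eq:good}
\end{equation}
\end{proposition}

\section{Polynomial Observables of Eigenstates}
\label{sec:poly}

Let $F$ be a polynomial in the components of $\psi$ and $\bar\psi$, homogeneous of
total degree $h$. For a vector $u$ put $\partial_u=\sum_xu(x)\,\partial/\partial\psi(x)$,
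and let $\bar\partial_u$ be the conjugate operator. Write $\langle\cdot\rangle_\Sigma$
for the average over the centered complex Gaussian vector with covariance $\Sigma$.

At $m=M$ we have $T=a:=z\chi$ and $W=w:=n_M/M$. There we set
\begin{equation}
\Cv=\frac{\Sigma}{M}=\frac wM\,|1-a\U_0|^{-2},\qquad \phi_x^\pm=\sqrt w\,u_x^\pm .
\label{eq:initial}
\end{equation}
Thus $\Cv$ is the covariance of the random wave with $\chi$ replaced by $|a|$. Define
\begin{equation}
\|F\|_{*,s}=\max_{0\le l\le h}\ \max_{\partial_1,\dots,\partial_l}\
n_M^{-l/4}\,\bigl\langle|\partial_1\cdots\partial_lF|^{2s}\bigr\rangle_{\Cv}^{1/2s},
\end{equation}
where each $\partial_i$ is $\partial_\phi$ or $\bar\partial_\phi$ for one of the vectors
$\phi=\phi^\pm_x$. This norm does not involve the individual phases $\omega_x$.

\begin{proposition}
\label{prop:poly}
Fix $c,\nu$ and positive integers $h,s$. If Eq.~\eqref{eq:H} holds with a sufficiently
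small $\varepsilon$, then for each $F$ the following has probability at least
$1-CM^{-2\nu s}$. Every unit eigenvector $\psi$ of $\U$ with eigenphase within $n_0/M$
of $E$ satisfies
\begin{equation}
|F(\psi)|\le M^{\nu(h+1)}\|F\|_{*,s}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Two Gaussian inequalities.}
Write $\|f\|_\Sigma^2=\langle|f|^2\rangle_\Sigma$ and $\bar w_x=w_x/n$, so that $\bar w$
is a probability distribution. A \emph{leg} $D_x$ at $x$ is one of the four operators
$\sqrt n\,\partial_{u_x^\pm}$, $\sqrt n\,\bar\partial_{u^\pm_x}$, and $\bar D_x$ is its
conjugate. By Eq.~\eqref{eq:ward}, for each type of leg, $\sum_x\bar w_xD_x\bar D_x$ is
the Laplacian
$\nabla^2_\Sigma=\sum_{x,x'}\Sigma_{xx'}\,\partial^2/\partial\psi(x)\partial\bar\psi(x')$.

The Ornstein--Uhlenbeck generator is $2\nabla^2_\Sigma$ minus the Euler operator. On
polynomials of degree at most $h$ it is self-adjoint with spectrum in $[-h,0]$. The
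Euler operator multiplies a homogeneous polynomial by its degree. So for homogeneous
$f$ of degree at most $h$,
\begin{equation}
\sum_x\bar w_x\|D_xf\|_\Sigma^2\le h\|f\|^2_\Sigma,\qquad
\Bigl\|\sum_x\bar w_xD_x\bar D_xf\Bigr\|_\Sigma\le h\|f\|_\Sigma .
\label{eq:gauss}
\end{equation}

\emph{The functional.}
A \emph{block} $b$ is a list of $|b|$ leg types, and $D_x^b$ is the product of these
legs at the site $x$. For a list of blocks $\bb=(b_1,\dots,b_r)$ put
\begin{equation}
X_\bb=\sum_{\bx}\bar w_{x_1}\cdots\bar w_{x_r}\|D^\bb_\bx F\|^2_\Sigma,\qquad
D^\bb_\bx=D^{b_1}_{x_1}\cdots D^{b_r}_{x_r}.
\end{equation}
The \emph{cost} of a block is $|b|/4$ minus a \emph{discount}. The discount is $0$ for
$|b|=0$, it is $1/4$ for $|b|=1$, and it is $\nu$ for $|b|\ge2$. Let $\mathsf c(\bb)$ be
the total cost, and define
\begin{equation}
Y=\sum_{\bb}n^{-2\mathsf c(\bb)}X_\bb .
\end{equation}
The sum runs over the lists with at most $h$ legs in which every block has length at
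least two. The empty list is included. Blocks of length zero or one cost nothing, and
the first inequality in Eq.~\eqref{eq:gauss} removes those of length one. Hence, for
every list,
\begin{equation}
X_\bb\le Cn^{2\mathsf c(\bb)}Y.
\label{eq:XY}
\end{equation}
We claim that, whenever Eq.~\eqref{eq:good} holds at stage $m$,
\begin{equation}
\E[Y_{m-1}\mid\text{past}]\le
\Bigl(1+\frac Cm\bigl(\kappa^{h+1}n_0^{-\nu}+q_0\bigr)\Bigr)Y_m .
\label{eq:super}
\end{equation}

\emph{Expansion of one step.}
In terms of the unnormalized derivatives, a block $b$ at $x$ enters $Y$ with the
prefactor $w_xn^{|b|/2-1+2\nu}$. This prefactor never increases, because $|b|\ge2$. For
an upper bound we may therefore keep the old $w_x$ and $n$, and update only the vectors
$u_x^\pm$ and the covariance $\Sigma$.

By Eq.~\eqref{eq:update}, a leg $D_x$ becomes $D_x+\tau^\sharp R^\sharp_{xy}D_y$, with
$D_y$ of the same type. For the types
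$\partial_{u^+},\bar\partial_{u^+},\partial_{u^-},\bar\partial_{u^-}$ the coefficient
$\tau^\sharp R^\sharp_{xy}$ is, respectively,
\begin{equation}
\tau R_{yx},\qquad\overline{\tau R_{yx}},\qquad\overline{\tau R_{xy}},\qquad\tau R_{xy}.
\label{eq:moves}
\end{equation}
We call the second term a \emph{move} of the leg to $y$. Since
$\langle f\rangle_\Sigma=(\exp(\nabla^2_\Sigma)f)(0)$ for polynomials, the new Gaussian
average of $f$ is the old average of
\begin{equation}
\exp\bigl(\tau\,\partial_{u_y^+}\bar\partial_{u_y^-}
+\bar\tau\,\partial_{u_y^-}\bar\partial_{u_y^+}\bigr)f .
\end{equation}
Each power of the exponent is an \emph{insertion} of two legs at $y$, with coefficient
$\tau/n$ or $\bar\tau/n$.

By the Leibniz rule, the change of $X_\bb$ is a sum of boundedly many terms, each with
$i\le2h$ moves and $j$ insertions, where $i+j\ge1$. Up to a constant, such a term is a
product of $i+j$ factors $\tau$ or $\bar\tau$ with
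\begin{equation}
n^{-j}\sum_\bx\bar w_{x_1}\cdots\bar w_{x_r}\Bigl(\prod_{\rm moves}R^\sharp\Bigr)
\bigl\langle D^{\bb'}_{\bx,y}F\ \overline{D^{\bb''}_{\bx,y}F}\bigr\rangle_\Sigma .
\end{equation}
The lists $\bb'$ and $\bb''$ each have one new block at $y$, possibly empty.

\emph{Power counting.}
Together, $\bb'$ and $\bb''$ have $2j$ more legs than two copies of $\bb$. So
$\mathsf c(\bb')+\mathsf c(\bb'')=2\mathsf c(\bb)+j/2-\gamma$, where $\gamma$ is the net
gain in discount. Apply Eqs.~\eqref{eq:tau} and~\eqref{eq:good}, the Cauchy--Schwarz
inequality in $(\bx,y)$, and Eq.~\eqref{eq:XY}. The expected contribution of the term to
$Y$ is then at most
\begin{equation}
\frac Cm\,\kappa^{h+1}n^{e}\,Y,\qquad
e=\begin{cases}-\gamma,&i+j=1,\\ 1-(i+j)/2-\gamma,&i+j\ge2.\end{cases}
\end{equation}
For $i+j=1$ we have used the extra factor $|R_{yy}|$ in $\E\tau$.

At least one new block is nonempty, and it gains a discount of at least $\nu$. An old
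block loses discount only if it is emptied. It then loses $\nu$, and this takes at least
two moves. Hence $\gamma\ge\nu(1-i/2)$, which gives $e\le-(1-\nu)/2\le-\nu$ for
$i+j\ge3$. For $i+j\le2$ we also have $e\le-\nu$, unless an old block is emptied.

\emph{The remaining terms.}
The only case left is that both legs of a block of length two, say $b_1$, are moved in
the same factor, and nothing else happens. Regard $f_x=D^\bb_{x,x_2,\dots,x_r}F$ as a
vector in the $L^2$ space of the Gaussian variable and of $x_2,\dots,x_r$. Up to complex
conjugation, the expected term is
\begin{equation}
\frac1m\sum_{x,y}t_y\,w_y\,\bar w_x\,\mathcal Q_{xy}\,\langle f_x,f_y\rangle,
\qquad|t_y|\le C,
\end{equation}
where $\mathcal Q_{xy}$ is a product of two of the entries in Eq.~\eqref{eq:moves}. Up to
transposition and conjugation, $\mathcal Q$ is $Q^{(2)}$, $Q^{(3)}$, $Q^{(4)}$ or
$Q^{(1)}+1/n$. The last case occurs exactly when the two legs are conjugate.

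The kernel $Q^{(i)}$ contributes at most $Cq_0X_\bb/m$. The constant $1/n$ contributes at
most $Cm^{-1}X_\bb^{1/2}\|\sum_x\bar w_xf_x\|$. By the second inequality in
Eq.~\eqref{eq:gauss}, the last norm is at most $hX_{(b_2,\dots,b_r)}^{1/2}$. Removing
$b_1$ saves the cost $1/2-\nu\ge\nu$. This proves Eq.~\eqref{eq:super}.

\emph{The two ends of the process.}
Let $\Omega$ be the event of Proposition~\ref{prop:flat}. For small $\varepsilon$,
iterating Eq.~\eqref{eq:super} gives $\E[Y_0\mathbf 1_\Omega]\le2Y_M$. A list in $Y$ has
at most $h/2$ blocks, and $n_M\le M$. Homogeneity and Eq.~\eqref{eq:initial} therefore
give $Y_M\le CM^{h+\nu h}\|F\|_{*,1}^2$.

At $m=0$ we have $\Sigma=(1-|z|^2)|1-z\U|^{-2}$. For an eigenvector $\psi$ as in the
statement, $u=(M/4n_0)^{1/2}\psi$ satisfies $uu^*\le\Sigma$. The first inequality in
Eq.~\eqref{eq:gauss} then bounds $\partial_u$ and $\bar\partial_u$ by $\sqrt h$. Since
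$(\partial_u+\bar\partial_u)^hF=h!\,F(u)$, we get $|F(u)|^2\le C\|F\|_\Sigma^2\le CY_0$.
Altogether,
\begin{equation}
\E\bigl[\mathbf 1_\Omega\max_\psi|F(\psi)|^2\bigr]\le CM^{2\nu h}\|F\|_{*,1}^2 .
\end{equation}
Apply this to $F^s$, which has degree $hs$. The Leibniz rule and H\"older's inequality
give $\|F^s\|_{*,1}\le C\|F\|_{*,s}^s$. Markov's inequality completes the proof.
\end{proof}

\section{Eigenstates as Random Waves}
\label{sec:wave}

We return to the RMTE and take $\nu$ so small that $n_0\le\Gamma$. In this section all
quantities refer to $m=M$, so $\Gamma^2\le n\le2\Gamma^2$ and $\|\Cv\|\le4/n$. The
following estimates are proved in Appendix~\ref{app:initial}. Integrals and norms of
functions on the unit circle refer to the normalized measure.

\begin{lemma}
\label{lem:initial}
Uniformly in $E$, and for every cut:

(i) Let $f$ be deterministic with $\|f\|_2\le Cw^{-1/2}$, $\|f\|_\infty\le C/w$ and
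$\|f'\|_\infty\le M^C$. Then $f(\U_0)_{xy}-\delta_{xy}\int f\prec n^{-1/2}$. In
particular $R_{xy}\prec n^{-1/2}$.

(ii) Both partial traces of $\Cv$ have operator norm $\prec1/d$.

(iii) The matrices $\Phi_x^\pm$ of the vectors $\phi^\pm_x$ satisfy
$\|\Phi^\pm_x\|\prec n^{1/4}d^{-1/2}$.

(iv) $q^4\prec1/N+1/n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:wave}]
By (i) and (iv), Eq.~\eqref{eq:H} holds w.o.p.\ for every $\varepsilon>0$, with $c$
depending only on $\delta$ and $L$. Part (i) also shows that
$\|\phi^\pm_x\|^2=\Sigma_{xx}$ and $\tr\Cv$ equal $1+O_\prec(n^{-1/2})$. Condition on
$\U_0$ and take
\begin{equation}
F(\psi)=d^{k-1}\bigl[\tr(\Psi\Psi^*)^k-I\,\|\psi\|^{2k}\bigr],\qquad
I=\langle\tr(\Psi\Psi^*)^k\rangle_{\Cv}.
\end{equation}

A Gaussian matrix with independent centered entries satisfies
$\mathbb P(\|\Psi\|\ge t)\le(N_A+N_B)\ue^{-t^2/2\varsigma^2}$, where $\varsigma^2$ is the
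largest row or column sum of its variances \cite{Tropp}. By (ii), the Gaussian vector
with covariance $\Cv$ therefore has $\|\Psi\|\prec d^{-1/2}$ and $\|\Psi\|_2\prec1$ in
every fixed moment. In particular $d^{k-1}I\prec1$, so every derivative of the second
term of $F$ along vectors of bounded norm is $\prec1$.

A derivative of order $l\ge2$ of the first term is a sum of traces of $2k$ matrices, $l$
of which are of the form $\Phi_x^\pm$ or adjoints. Bound two of these in
Hilbert--Schmidt norm and all other factors in operator norm. By (iii) the result is
\begin{equation}
\prec d^{k-1}\bigl(n^{1/4}d^{-1/2}\bigr)^{l-2}d^{-(2k-l)/2}=n^{l/4}\,n^{-1/2}.
\end{equation}

For $l=0,1$ we use the Gaussian Poincar\'e inequality \cite{Pisier},
$\|f-\langle f\rangle_\Cv\|_{L^{2s}}\le C_s\|\Cv\|^{1/2}\|\,|\nabla f|\,\|_{L^{2s}}$.
The gradients of $F$ and $\partial_1F$ are $\prec1$. To see this, use the
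Hilbert--Schmidt norm for the direction of differentiation and for one further factor,
which is $\Psi$ or $\Phi^\pm_x$, respectively. The mean of $\partial_1F$ vanishes by
parity. The mean of $F$ is $\prec n^{-1/2}$, since
$\langle\|\psi\|^{2k}\rangle_\Cv=(\tr\Cv)^k+O(1/n)$. Hence $\|F\|_{*,s}\prec1/\Gamma$ for
every $s$.

Apply Proposition~\ref{prop:poly} at all points $E$ of a grid of mesh $1/M$, with $\nu$
arbitrarily small and then $s$ arbitrarily large. By stability,
$I=I_k(\varphi)(1+O(1/\Gamma))$ for $|\varphi-E|\le n_0/M$. The theorem follows.
\end{proof}

The same argument applies to $F=\langle\psi,O\psi\rangle-\tr(\Cv O)\|\psi\|^2$, for any
operator $O$ depending only on $\U_0$ and $E$. For the eigenvectors near each grid point
it gives
\begin{equation}
\langle\psi,O\psi\rangle-\tr(\Cv O)\prec\|O\|/\Gamma .
\label{eq:eth}
\end{equation}

\section{Entanglement Spectrum of the Random Wave}
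\label{sec:spectrum}

We now prove Theorem~\ref{thm:transition}. In Eq.~\eqref{eq:wick} each pair $(i_l,j_l)$
selects one eigenphase of each of the $L$ subsystems. Call the selected eigenphases
\emph{points} and the $k$ selected $L$-tuples \emph{edges}. Each edge has an $A$-half and
a $B$-half. A \emph{diagram} consists of $\sigma$ and the pattern of coincidences among
the points. Edge $\sigma(l)$ shares its $B$-half with edge $l$ and its $A$-half with edge
$l+1$. This has the following consequence.

\medskip\noindent
($*$) Starting from any edge, the edges can be listed so that each later one shares a
complete half with an earlier one.
\medskip

With respect to $\prod N\ud\theta/2\pi$, the CUE correlation functions are
$\det[s_N(\theta_a-\theta_b)]\in[0,1]$, where
$s_N(\theta)=N^{-1}\sum_{t=0}^{N-1}\ue^{\ui t\theta}$ \cite{Meckes}. We have $|s_N|\le1$,
$\int|s_N|\le C\ln N/N$ and $\int|s_N|^2=1/N$. The average of a diagram is thus an
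integral with one such determinant per subsystem and one factor $P_\chi/M\le4/\Gamma^2$
per edge.

\subsection{Self-averaging}

Expand $\E I_k^j$ into $j$ diagrams, coincidences between their points, and the
permutations in the determinants. Each term factorizes over the groups of diagrams that
are linked by common points or by factors $s_N$. Hence the $j$-th cumulant of $I_k$ is the
sum of the terms in which all $j$ diagrams are linked.

In such a term, list the diagrams so that each is linked to an earlier one. List the
edges of each diagram as in ($*$), starting with an edge that contains the linking point.
Bound by one all factors $s_N$ not used as links, and integrate in reverse order.

An edge with $t\ge1$ new points gives a factor $N^t/M$. An edge without new points gives
at most $4/\Gamma^2$. Thus every edge other than the first of its diagram gives at most
$4/d$. The first edge of a later diagram gives at most $\max\{1/N,4/\Gamma^2\}$ if it
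contains an old point. Otherwise we integrate $P_\chi$ over a point other than the linking
one, and then $|s_N|$ over the linking point, which gives $C\ln N/N$.

The $j$-th cumulant of $d^{k-1}I_k$ is therefore at most
$C(\ln N/N+\Gamma^{-2})^{j-1}$ in modulus. The central moment of order $2s$ is then at
most $C(\ln N/N+\Gamma^{-2})^{s}$. By stability, a grid in $E$, and
Theorem~\ref{thm:wave},
\begin{equation}
\max_\psi\ d^{k-1}\bigl|\tr\rho^k-\E I_k\bigr|\prec N^{-1/2}+\Gamma^{-1}.
\label{eq:self}
\end{equation}
Here $\E I_k$ does not depend on $E$.

For $k=2$, Eq.~\eqref{eq:wick} reads
$I_2=\sum_i(\sum_jp_{ij})^2+\sum_j(\sum_ip_{ij})^2$. The first sum has mean
$N_AM^{-2}\sum_{t\in\mathbb Z}\chi^{2|t|}\,\E|\sum_j\ue^{\ui t\vartheta_j^B}|^2$. The
expectation in it equals $N_B^2$ for $t=0$ and $K_N(|t|)^{|B|}$ otherwise. So $\E I_2$ is
the right side of Eq.~\eqref{eq:purity}. It is at least $1/N_A$, and at least
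$2\E\sum p_{ij}^2\ge2/\Gamma^2$. This proves (d).

\subsection{Leading diagrams}

Suppose a diagram has $V$ points and the incidence vectors of its edges have rank $r$.
Linearly independent integer combinations of independent uniform angles are again
independent and uniform. Hence the average of the diagram is at most
$N^{V-Lr}(4/\Gamma^2)^{k-r}$.

List the edges as in ($*$). An edge that does not raise the rank has no new point. A
later edge that raises it has at most $|B|$ new points. Therefore
$N^{V-Lr}\le N_A^{1-r}$. If the inequality is strict, the diagram contributes
$O(d^{1-k}/N)$.

In the case of equality, every later edge that raises the rank brings an entirely new
half. This half must be a $B$-half if $|A|<|B|$. Any other edge lies in the span of the
earlier ones. Its incidence vector is then constant on each existing half, so the edge is
the union of two existing halves. By induction, distinct halves are disjoint. The leading
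diagrams are thus exactly the graphs $H$ of Eq.~\eqref{eq:mk}, with the halves as
vertices and with multiplicity $c_H$. They are connected, and $r=|H|-1$, where $|H|$ is
the number of vertices.

For these diagrams the factors $P_\chi$ depend only on the total phase of each half. If a
subsystem belongs to a part with at least two subsystems, its points remain independent
and uniform given these totals. Its determinant then has conditional mean $1-O(1/N)$ and
can be replaced by one. A determinant of size one equals one. So for $L\ge3$ all
determinants drop out.

Multiply the total phases by $N_B/2\pi$, after replacing $\vartheta^B$ by
$E-\vartheta^B$, and put $\ell^{(N)}(u)=P_\chi(2\pi u/N_B)/N_B$. This is a probability
density on $\mathbb R/N_B\mathbb Z$, bounded by $4/g$. We obtain
\begin{equation}
\E I_k=N_A^{1-k}\sum_Hc_HJ_N(H)+O(d^{1-k}/N).
\end{equation}
Here $J_N(H)$ is the integral in Eq.~\eqref{eq:mk}, taken over $\mathbb R/N_B\mathbb Z$
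with $\ell^{(N)}$ and, for $L=2$, with the finite-$N$ determinants. Integration along a
spanning tree gives
\begin{equation}
0\le J_N(H)\le(4/g)^{k+1-|H|}.
\label{eq:J}
\end{equation}

\subsection{The three regimes}

\emph{Case (b).}
Since $1-\chi^2=g/N_B$, we have $\ell^{(N)}\to\ell_{g_0}$ pointwise and
$\ell^{(N)}(u)\le C/(1+u^2)$ for $|u|\le N_B/2$. Use the differences along a spanning
tree as variables. Dominated convergence gives $N_A^{k-1}\E I_k\to m_k(g_0)$.

Each $\sigma$ leaves at most $k+1$ classes of indices, so $\sum_Hc_H\le k!\,(k+1)^{k+1}$.
With Eq.~\eqref{eq:J} this gives $m_k\le(Ck)^{2k}$. Carleman's condition
$\sum_km_k^{-1/2k}=\infty$ holds, and the moments determine a unique measure on
$[0,\infty)$. By Eq.~\eqref{eq:self} and the method of moments, integrals of continuous
functions of polynomial growth converge, uniformly in $\psi$. This includes $x\ln x$.

For $|A|<|B|$, the graph $H$ is a partition of $\{1,\dots,k\}$, and $c_H$ is the product
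of the factorials of the class sizes. The cumulants of $\mu_g$ are therefore
\begin{equation}
k!\int\ell_g^k=k!\binom{2k-2}{k-1}g^{1-k}.
\label{eq:cum}
\end{equation}
Summing the cumulant series and continuing analytically gives Eq.~\eqref{eq:laplace}.

\emph{Case (c).}
By Eq.~\eqref{eq:J} only trees survive. For $L\ge3$ a tree has $J_N=1$. For $L=2$, the
product of the $\ell^{(N)}$ over a tree is a probability density, under which the
difference of any two variables has density at most $4/g$. Each determinant differs from
one by at most $C\sum_{a<b}|s_N(\theta_a-\theta_b)|^2$. Hence $J_N=1+O(1/g)$. For
$|A|=|B|$ the trees count the planar Wick pairings, which gives the Catalan numbers, the
moments of the Marchenko--Pastur law. For $|A|<|B|$ there is a single tree, with
$c_H=1$. The integrals of $x\ln x$ are $1/2$ and $0$, respectively.

\emph{Case (a).}
By Eq.~\eqref{eq:J} only the graph with two vertices survives in
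$\Gamma^{2k-2}\E I_k$. It has $c_H=k!$, and $g^{k-1}\int(\ell^{(N)})^k\to\int\ell_1^k$.
By Eq.~\eqref{eq:cum}, the $j$-th moment of $\sum_i\lambda_i\delta_{\Gamma^2\lambda_i}$
tends to $(j+1)!\binom{2j}{j}$. These are the moments of $4X\cos^2\theta$, and they
satisfy Carleman's condition. Moreover $\E\ln X=1-\gamma_{\rm E}$ and
$\E\ln(4\cos^2\theta)=0$.

The entropy formula follows once the logarithm is uniformly integrable at zero. Fix
$0<t<1/4$ so small that $(4M^2)^t\le\Gamma^{1/2}$ for large $N$. At the grid point
nearest to $\varphi$ put $O=(n\Cv)^{-t}$. Since $n\Cv\ge w^2/4$, we have
$\|O\|\le\Gamma^{1/2}$. Also $\tr(\Cv O)=M^{-1}\tr f(\U_0)$ with
\begin{equation}
f(\ue^{\ui\theta})=\frac1w\Bigl(\frac{w}{|1-a\ue^{\ui\theta}|}\Bigr)^{2-2t}
\le\frac Cw\Bigl(1+\frac{|\theta-E|}{w}\Bigr)^{-3/2}\qquad(|\theta-E|\le\pi).
\end{equation}
Lemma~\ref{lem:initial}(i) gives $\tr(\Cv O)\le C$ w.o.p., and Eq.~\eqref{eq:eth} gives
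$\langle\psi,O\psi\rangle\le C$. Use concavity in the product eigenbasis of $\U_0$,
together with $x^{1-t}\le xp^{-t}+p^{1-t}$. This yields
\begin{equation}
\tr\rho^{1-t}\le\sum_{i,j}|\Psi_{ij}|^{2-2t}
\le n^t\bigl[\langle\psi,O\psi\rangle+\tr(\Cv O)\bigr]\le C\Gamma^{2t}.
\end{equation}
So $\sum_i\lambda_i(\Gamma^2\lambda_i)^{-t}\le C$ for all eigenvectors, w.o.p. This
completes the proof of Theorem~\ref{thm:transition}.

\section{Conclusions}
\label{sec:concl}

For fixed $L$ and $\Gamma\ge N^\delta$, every eigenstate of the RMTE has the limiting
entanglement spectrum of a Breit--Wigner random wave. The parameter $\Gamma$ alone
determines this spectrum as long as $\Gamma^2\ll N_A$, and the result is then the same
for all $L$ and all cuts. At $\Gamma^2\sim N_A$ it crosses over to the random-state law
through a family that depends on the level statistics of the two parts.

The proof does not cover bounded or subpolynomial $\Gamma$, nor the limit $L\to\infty$ at
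fixed $N$. It also leaves the spectral form factor of the coupled system aside.
Proposition~\ref{prop:poly} uses neither Haar randomness nor a tensor structure. It
applies to deterministic quantum maps with random coupling phases whenever the two
conditions in Eq.~\eqref{eq:H} can be verified.

\appendix

\section{Resolvent Bounds along the Process}
\label{app:flow}

We prove Proposition~\ref{prop:flat}. In addition to $R$ and $q$ we track
\begin{equation}
Z_x=n\sum_sw_s|R_{sx}|^4,\qquad Z'_x=n\sum_sw_s|R_{xs}|^4,\qquad
Z_0=\sum_xw_x|R_{xx}|^2 .
\end{equation}
Initially these are at most $M^{2\varepsilon}$. Stop the process at the first failure of
Eq.~\eqref{eq:good}, of $Z_x,Z_x'\le M^{3\varepsilon}$, or of $Z_0\le M^{4\varepsilon}$.
Before stopping, all entries of $R$ are at most $\eta=\sqrt{\kappa/n}$. We choose
$\varepsilon$ so small that $\kappa^4\le\min\{n_0^{1/100},q_0^{-1}\}$. It suffices to
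show that all the bounds still hold at the stopping time, w.o.p.

Call the increment at stage $m$ \emph{$b$-controlled} if its conditional mean is at most
$b/m$, its conditional variance is at most $b^2/m$, and it differs from its conditional
mean by at most $b$. Freedman's inequality \cite{Freedman} concerns a martingale with
increments bounded by $b$ and total conditional variance at most $V$. It states that the
martingale ever rises by $t$ with probability at most $\exp[-t^2/(2V+2bt)]$. Hence the
partial sums of $b$-controlled increments stay below $b\ln^2M$ w.o.p.

Lowering the prefactors $w_x$ and $n$ cannot increase $Z_x$, $Z_x'$ or $Z_0$. Lowering
$W$ cannot increase $\|W^{1/2}QW^{1/2}\|_4$. We therefore keep these prefactors fixed
within each step.

\subsection{Entries and their moments}

By Eqs.~\eqref{eq:update} and~\eqref{eq:tau} and the Cauchy--Schwarz inequality,
\begin{equation}
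|\E\Delta R_{xx'}|\le\frac2m\Bigl(\frac{Z_0M^{3\varepsilon}}{n}\Bigr)^{1/2},\qquad
\E|\Delta R_{xx'}|^2\le\frac{CM^{3\varepsilon}}{mn},\qquad
|\Delta R_{xx'}|\le\frac{4\kappa}n .
\end{equation}
Down to any fixed stage $m_1$, the real and imaginary parts of $\pm\Delta R_{xx'}$ are
thus $CM^{7\varepsilon/2}n_{m_1}^{-1/2}$-controlled. At that stage
$n|R_{xx'}|^2\le CM^{7\varepsilon}\ln^4M<\kappa$.

Put $\delta_s=\tau R_{sy}R_{yx}$. The increment of $Z_x$ is at most
\begin{equation}
4\re(\tau\beta_y)+Cn\sum_sw_s\bigl(|R_{sx}|^2|\delta_s|^2+|\delta_s|^4\bigr),\qquad
\beta_y=nR_{yx}\sum_sw_s|R_{sx}|^2\overline{R_{sx}}R_{sy}.
\end{equation}
We have $|\beta_y|\le n^2\eta^5\le1$. By Eq.~\eqref{eq:op},
$\sum_yw_y|\beta_y|^2\le4n^3\eta^8=4\kappa^4/n$. The mean of the first term is at most
$Cm^{-1}(Z_0\kappa^4/n)^{1/2}$, so this term is $C$-controlled. The second term is
nonnegative and at most $C\kappa^3/n$. Write $|R_{sy}|^2=1/n+Q^{(1)}_{sy}$ and use
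Eq.~\eqref{eq:rows}. Its mean is then at most
\begin{equation}
\frac{Cn}m\sum_{s,y}w_sw_y|R_{sx}|^2|R_{sy}|^2|R_{yx}|^2+\frac{C\kappa^4}{mn}
\le\frac Cm(1+qZ_x)\le\frac Cm .
\end{equation}
Hence $Z_x\le M^{2\varepsilon}+C\ln^2M$. The same holds for $Z'_x$ by transposition.

The increment of $Z_0$ is at most
$2\re(\tau\beta'_y)+|\tau|^2\sum_xw_x|R_{xy}R_{yx}|^2$, where
$\beta'_y=\sum_xw_x\overline{R_{xx}}Q^{(3)}_{xy}$. Here $|\beta_y'|\le n\eta^3\le1$ and
$\sum_yw_y|\beta'_y|^2\le q^2Z_0$. The sum in the second term is at most
$M^{3\varepsilon}/n$. The increment is therefore $CM^{3\varepsilon}$-controlled, and
$Z_0<M^{4\varepsilon}$.

\subsection{The kernels}

Write $\widehat X=W^{1/2}XW^{1/2}$, and let $J$ be the matrix of all ones. Each $Q^{(i)}$
is an entrywise product $\mathcal Q=R\circ\tilde R$, minus $J/n$ if $i=1$. Here
$\tilde R$ is one of $\bar R,R,R^{\mathsf T},R^*$. With $\tilde\tau=\tau$ or $\bar\tau$
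accordingly,
\begin{equation}
\Delta\mathcal Q_{xx'}=\tau R_{xy}\tilde R_{xx'}R_{yx'}
+\tilde\tau\tilde R_{xy}R_{xx'}\tilde R_{yx'}
+\tau\tilde\tau\,\mathcal Q_{xy}\mathcal Q_{yx'} .
\end{equation}
Equations~\eqref{eq:rows} and~\eqref{eq:op} give $\|\widehat R\|_4^4\le8n$, and likewise
for $\tilde R$. After weighting, the first two terms have Schatten-4 norm at most
$C|\tau|\kappa n^{-3/4}$. By Eq.~\eqref{eq:tau}, their mean has norm at most
$C\kappa^{3/2}n^{-1/4}/m$.

The third term has rank one and weighted norm at most $|\tau|^2\kappa^2/n$. Its mean is
$m^{-1}\varkappa\,\mathcal Q\mathsf V\mathcal Q$, up to an error of weighted norm
$C\eta\kappa^2/m$. Here $\mathsf V=\operatorname{diag}(v_x)$, and $\varkappa$ equals $1$
if $\tilde\tau=\bar\tau$ and $\E\zeta^2/v$ otherwise. For $i\ne1$ the main part has
weighted norm at most $\|\widehat Q\|_4^2/m$, where $Q=Q^{(i)}$.

For $i=1$ we have $\varkappa=1$ and
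\begin{equation}
\frac1m\mathcal Q\mathsf V\mathcal Q=\frac1mQ\mathsf VQ
+\frac1{mn}(Q\mathsf VJ+J\mathsf VQ)+\frac v{n^2}J .
\end{equation}
The last term cancels the change of $J/n$, up to weighted norm $C/(mn)$. The weighted
norm of $Q\mathsf VJ/n$ is $\|\widehat Qf\|$, where $f(x)=v_x/\sqrt{nw_x}$. Compare $f$
with $f_0(x)=\sqrt{w_x/n}$. We have $\|f\|^2\le vm/n$ and $\|f-f_0\|^2\le n_0/n$, and
Eq.~\eqref{eq:rows} gives $\|\widehat Qf_0\|\le2\eta$. Therefore
\begin{equation}
\|\widehat Qf\|\le\theta_m\|\widehat Q\|_4+2\eta,\qquad
\theta_m=\Bigl(\frac{\min\{vm,n_0\}}{n}\Bigr)^{1/2},\qquad\sum_m\frac{\theta_m}m\le C .
\end{equation}
The term $J\mathsf VQ$ is bounded in the same way. In all four cases we conclude that
\begin{equation}
\|\E\Delta\widehat Q\|_4\le\frac Cm\Bigl[(q_0+\theta_m)\|\widehat Q\|_4
+\kappa^3n^{-1/4}\Bigr],\qquad
\|\Delta\widehat Q\|_4\le C(|\zeta|+v)\kappa^2n^{-3/4}.
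\end{equation}

By H\"older's inequality, $\mathcal F=\|\widehat Q\|_4^4$ changes by
$4\re\tr(\widehat Q^*\widehat Q\widehat Q^*\Delta\widehat Q)
+O(\|\Delta\widehat Q\|_4^2)$. Divide $\mathcal F$ by the running product of the factors
$1+C(q_0+\theta_m)/m$, which is bounded. The increments of the quotient are bounded above
by $C\kappa^4n_0^{-1/4}$-controlled ones. Hence
$\mathcal F\le C(M^{-4c}+\kappa^4n_0^{-1/4}\ln^2M)<q_0^4$. This proves
Proposition~\ref{prop:flat}.

\section{Estimates for the Uncoupled System}
\label{app:initial}

We prove Lemma~\ref{lem:initial}. Let $U$ be a CUE($N$) matrix and $f$ a real function.
Then $\E\,\ue^{\tr f(U)}$ is the Toeplitz determinant with symbol $\ue^f$ \cite{Meckes}.
By Hadamard's inequality it is at most $(\int\ue^f)^N$, the value for independent
eigenphases. Bernstein's bound therefore applies:
\begin{equation}
\tr f(U)-N{\textstyle\int}f\prec\sqrt N\|f\|_2+\|f\|_\infty,\qquad
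\tr f(U)\prec N{\textstyle\int}f+\|f\|_\infty\quad\text{if }f\ge0 .
\label{eq:bern}
\end{equation}

\emph{Part (i).}
We may assume $\int f=0$. A uniform unit vector $u\in\mathbb C^N$ is a normalized
Gaussian vector, so $\langle u,Xu\rangle-\tr X/N\prec\|X\|_2/N$ for any fixed $X$.
Condition on the eigenvalues of $U$, and use polarization and Eq.~\eqref{eq:bern}. For
every bounded $f$ of mean zero this gives
\begin{equation}
f(U)_{bb'}\prec N^{-1/2}\|f\|_2+N^{-1}\|f\|_\infty .
\label{eq:single}
\end{equation}

Set $f_0=f$ and $f_l(\ue^{\ui\theta})=f_{l-1}(\ue^{\ui\theta}\U_l)_{x_ly_l}$, so that
$f(\U_0)_{xy}=f_L(1)$. Each $f_l$ has mean zero and derivative at most $M^C$. Passing
from $f_{l-1}$ to $f_l$ multiplies the $t$-th Fourier coefficient by
$(\U_l^t)_{x_ly_l}$. By Eq.~\eqref{eq:single} this factor is $\prec N^{-1/2}$, uniformly
in $t\ne0$, and it is at most one in modulus. Minkowski's inequality then gives
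$\|f_l\|_2\prec(N^lw)^{-1/2}$. Applying Eq.~\eqref{eq:single} on a fine grid in $\theta$
gives, by induction, $\|f_l\|_\infty\prec(N^lw)^{-1/2}+(N^lw)^{-1}$. For $l=L$ this is
(i). The matrix $R$ corresponds to $f(\ue^{\ui\theta})=1/(\ue^{-\ui\theta}-a)$.

\emph{Part (ii).}
Apply the second bound in Eq.~\eqref{eq:bern} to one subsystem at a time. It shows that
every arc of length $w$ contains $\prec1+wN_A$ of the phases $\vartheta^A_i$. Since
$|1-|a|\ue^{\ui\theta}|\ge(w+|\theta|)/C$ for $|\theta|\le\pi$, summing over arcs gives
\begin{equation}
\sup_\theta\sum_i\bigl|1-|a|\ue^{\ui(\vartheta^A_i-\theta)}\bigr|^{-1}\prec N_A+1/w,
\label{eq:sieve}
\end{equation}
and likewise for $B$. The partial traces of $\Cv$ are diagonal in the eigenbases, and
$w/|1-a\ue^{\ui\theta}|\le2$. Their entries are therefore $\prec(N_B+1/w)/M\le2/d$.

\emph{Part (iii).}
In the eigenbases, $e_x$ has entries $\alpha_i\beta_j$ with $\alpha_i\prec N_A^{-1/2}$
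and $\beta_j\prec N_B^{-1/2}$. Expanding the geometric series gives
$\Phi_x^+=\sqrt w\operatorname{diag}(\alpha)V_AV_B^{\mathsf T}\operatorname{diag}(\beta)$,
where for $t\ge0$
\begin{equation}
(V_A)_{it}=|a|^{t/2}\ue^{\ui t(\vartheta^A_i-E)},\qquad
(V_B)_{jt}=|a|^{t/2}\ue^{\ui t\vartheta^B_j}.
\end{equation}
Equation~\eqref{eq:sieve} bounds the absolute row sums of $V_AV_A^*$ and $V_BV_B^*$, and
hence their norms. So
\begin{equation}
\|\Phi^+_x\|^2\prec\frac wM\Bigl(N_A+\frac1w\Bigr)\Bigl(N_B+\frac1w\Bigr)
\le w+\frac3d\le\frac{4\sqrt n}d,
\end{equation}
because $wd\le w\sqrt M\le\sqrt n$. For $\Phi_x^-$ the matrix $V_AV_B^{\mathsf T}$ is
conjugated and multiplied by diagonal unitaries, which leaves its norm unchanged.

\emph{Part (iv).}
For each of the four kernels,
\begin{equation}
\|\widehat Q\|_4^4=\frac1{M^2}\sum_{x,x'}|\Xi_{xx'}|^2,\qquad
\Xi_{xx'}=\frac{n^2}M\sum_yQ_{xy}\overline{Q_{x'y}}\prec1 .
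\end{equation}
Pairs $x,x'$ that agree in some coordinate contribute $\prec1/N$. Fix any other pair, and
consider the four vectors $\sqrt wRe_x$, $\sqrt wR^*e_x$, $\sqrt wRe_{x'}$,
$\sqrt wR^*e_{x'}$. Their Gram matrix is $1+O_\prec(n^{-1/2})$, by (i) applied to $wR^2$
and $wR^*R$. For $Q^{(2)},Q^{(3)},Q^{(4)}$ the quantity $\Xi_{xx'}$ equals
\begin{equation}
\Xi'=M\sum_y\langle\phi_1,e_y\rangle\langle\phi_2,e_y\rangle
\langle e_y,\phi_3\rangle\langle e_y,\phi_4\rangle .
\end{equation}
The $\phi_i$ are taken from the four vectors, two belonging to $x$ and two to $x'$, and
$\{\phi_1,\phi_2\}$ is disjoint from $\{\phi_3,\phi_4\}$. For $Q^{(1)}$,
Eq.~\eqref{eq:rows} gives $\Xi_{xx'}=\Xi'-1+O_\prec(n^{-1/2})$, where $\phi_1=\phi_3$
belongs to $x$ and $\phi_2=\phi_4$ to $x'$.

Work in the eigenbases of the $\U_l$, in which the computational bases are independent
and Haar distributed. Condition on the eigenvalues and on the basis vectors labelled
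$x_l$ and $x'_l$. This fixes the $\phi_i$. The other basis vectors are described by $L$
independent Haar matrices of size $N-2$.

By (i), all numbers $\sqrt M\langle e_y,\phi_i\rangle$ are $\prec1$. We may thus truncate
them at an arbitrarily small power of $N$, which w.o.p.\ does not change $\Xi'$ and
changes its conditional mean negligibly. By the Cauchy--Schwarz inequality, the truncated
$\Xi'$ is a function of the Haar matrices with Hilbert--Schmidt Lipschitz constant
$\prec1$. A $1$-Lipschitz function on a product of these unitary groups deviates from its
mean by $t$ with probability at most $C\ue^{-Nt^2/C}$ \cite{Meckes}. So $\Xi'$ is within
$O_\prec(N^{-1/2})$ of its conditional mean.

The sites $y$ that share a coordinate with $x$ or $x'$ contribute $\prec1/N$, both to
$\Xi'$ and to $\|\phi_i\|^2$. For the other sites, $e_y$ is a product of independent
uniform unit vectors in spaces of dimension $N-2$. Such a vector $u$ has
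$\E(uu^*)^{\otimes2}=(1+\mathbb F)/[(N-2)(N-1)]$, where $\mathbb F$ is the swap. Therefore
\begin{equation}
\Xi'=\sum_{X\subset\{1,\dots,L\}}
\langle\phi_1\otimes\phi_2,\mathbb F_X\,\phi_3\otimes\phi_4\rangle+O_\prec(N^{-1/2}),
\end{equation}
where $\mathbb F_X$ swaps the subsystems in $X$.

The empty and the full set give products of Gram entries. Up to $O_\prec(n^{-1/2})$, their
sum is $1$ for $Q^{(1)}$ and $0$ otherwise. Any other $X$ gives
$\tr(\Phi_1^*\Phi_4\Phi_2^*\Phi_3)$, with the matrices formed for the cut defined by $X$.
In this trace some factor $\Phi$ belonging to $x$ is adjacent to a factor $\Phi'$
belonging to $x'$. The trace is thus $\prec\|\Phi^*\Phi'\|_2+\|\Phi\Phi'^*\|_2$. The
averages of $\Phi'\Phi'^*$ and $\Phi'^*\Phi'$ over all $x'$ are the partial traces of
$\Cv$. By (ii), the mean square of this bound over $x'$ is $\prec1/N+1/n$. This proves
(iv).

\begin{thebibliography}{99}
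\bibitem{BGS} O. Bohigas, M.-J. Giannoni, and C. Schmit, Phys. Rev. Lett. \textbf{52}, 1
(1984).
\bibitem{Berry} M. V. Berry, J. Phys. A \textbf{10}, 2083 (1977).
\bibitem{Page} D. N. Page, Phys. Rev. Lett. \textbf{71}, 1291 (1993).
\bibitem{Sri} S. C. L. Srivastava, S. Tomsovic, A. Lakshminarayan, R. Ketzmerick, and
A. B\"acker, Phys. Rev. Lett. \textbf{116}, 054101 (2016).
\bibitem{Lak} A. Lakshminarayan, S. C. L. Srivastava, R. Ketzmerick, A. B\"acker, and
S. Tomsovic, Phys. Rev. E \textbf{94}, 010205(R) (2016), arXiv:1601.07061.
\bibitem{Tom} S. Tomsovic, A. Lakshminarayan, S. C. L. Srivastava, and A. B\"acker, Phys.
Rev. E \textbf{98}, 032209 (2018), arXiv:1807.00572.
\bibitem{Her} T. Herrmann, M. F. I. Kieler, F. Fritzsch, and A. B\"acker,
\emph{Entanglement in coupled kicked tops with chaotic dynamics}, arXiv:1910.13447.
\bibitem{FK} F. Fritzsch and M. F. I. Kieler, \emph{Universal spectral correlations in
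interacting chaotic few-body quantum systems}, arXiv:2302.09955.
\bibitem{Deutsch} J. M. Deutsch, Phys. Rev. A \textbf{43}, 2046 (1991).
\bibitem{LG} T.-C. Lu and T. Grover, Phys. Rev. E \textbf{99}, 032111 (2019).
\bibitem{MS} C. Murthy and M. Srednicki, \emph{Structure of chaotic eigenstates and their
entanglement entropy}, arXiv:1906.04295.
\bibitem{DK} G. De Tomasi and I. M. Khaymovich, Phys. Rev. Lett. \textbf{124}, 200602
(2020).
\bibitem{Sparse} \emph{Page entanglement without ergodicity: exact results for sparse and
multifractal random states}, arXiv:2612.47155.
\bibitem{Benigni} L. Benigni, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{56}, 2822
(2020).
\bibitem{CES} G. Cipolloni, L. Erd\H{o}s, and D. Schr\"oder, Commun. Math. Phys.
\textbf{388}, 1005 (2021).
\bibitem{YY} F. Yang and J. Yin, \emph{Delocalization and bulk universality for
finite-volume Anderson models at weak disorder}, arXiv:2612.36895.
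\bibitem{vSW} P. von Soosten and S. Warzel, Lett. Math. Phys. \textbf{109}, 905 (2019).
\bibitem{Neretin} Yu. A. Neretin, Duke Math. J. \textbf{114}, 239 (2002).
\bibitem{Tropp} J. A. Tropp, Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{Pisier} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces},
in Lecture Notes in Mathematics, Vol. 1206 (Springer, 1986).
\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact
Groups} (Cambridge University Press, 2019).
\bibitem{Freedman} D. A. Freedman, Ann. Probab. \textbf{3}, 100 (1975).
\end{thebibliography}

\end{document}
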